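# CUTOFF EQUILIBRIA IN ONE-ARM BANDIT GAMES WITH REVERSIBLE DECISIONS

Claude

*Autonomous unpublished manuscript*

Players face one-arm bandits of a common type, high or low, in discrete time. Actions are public, payoffs are private, and a player who leaves the risky arm may return to it. If the discount factor $\delta$ is at most $1/2$, all equilibria are in cutoff strategies. The bound is sharp: for every $\delta>1/2$, some two-player game has a perfect Bayesian equilibrium that is not in cutoff strategies. If $\delta^3>(1-\delta)^2$, in particular if $\delta\ge 0.57$, some two-player game has equilibria, but no Nash equilibrium in cutoff strategies. These results answer a question of Rosenberg, Solan, and Vieille (2007).

KEYWORDS: Social learning, one-arm bandit, reversible decisions, cutoff strategies.

## INTRODUCTION

WHEN EXPERIMENTERS SEE each other's choices but not each other's results, they share no posterior belief on which to base their behavior. Rosenberg, Solan, and Vieille (2007), henceforth RSV, showed that equilibria have a simple form all the same, provided that leaving the risky arm is irreversible. Each player compares the belief derived from her own payoffs with a cutoff that depends on the public history. In their Section 2.1, RSV left open whether this remains true when players can switch freely between the arms.

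We determine the discount factors for which it does. We first let the safe arm commit a player for $d$ stages, and show that all best replies are cutoff strategies if $\delta+\delta^d\le1$. The case $d=\infty$ is the structure theorem of RSV. The case $d=1$ is the reversible game, where the condition reads $\delta\le1/2$.

Most of the work goes into the converse for the reversible game. For each $\delta>1/2$, we construct a game and a perfect Bayesian equilibrium in which, on the equilibrium path, a player experiments at one private belief and pauses at a higher one. For each $\delta$ with $\delta^3>(1-\delta)^2$, we construct a game in which this happens in *every* Nash equilibrium. Both games have two ex ante identical players, satisfy the assumption of RSV, and have a monotone likelihood ratio.

The threshold has a simple source. The sensitivity of a player's payoff to her belief is measured by the discounted number of times she expects to use the risky arm. This number is at least $1$ if she experiments now, and at most $\delta/(1-\delta)$ if she pauses. Pausing can therefore gain in appeal with optimism only if $\delta>1/2$. It must also lead to much more experimentation later, and the difficulty is to obtain this from the behavior of a rational opponent.

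Later work on reversible decisions with private payoffs includes Heidhues, Rady, and Strack (2015), who allow for communication, Narayanan (2022), and Renault, Solan, and Vieille (2025). In these papers a success is conclusive. At a given public history the private belief then takes at most two values, the higher being $1$, so the monotonicity question does not arise. Our first construction borrows a device used in these papers: a deviation makes the opponent so confident that her actions cease to be informative. Murto and Välimäki (2011) study information aggregation with irreversible exit.

With public payoffs, Keller, Rady, and Cripps (2005) showed that no Markov equilibrium has all players using cutoffs. Their cutoffs are fixed thresholds for the common belief, whereas ours may depend on the whole public history. Migrow (2022) studies forward-looking players who receive one signal each and then act repeatedly. He points out that a player may imitate another type in order to extract information, a motive that drives our second construction. Finally, the slope comparison behind our positive result resembles the argument that restless bandits are indexable for discount factors below $1/2$; see Akbarzadeh and Mahajan (2022).

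Section 1 describes the game and states the theorems. Section 2 discusses their scope. The proofs are in the Appendix.

## 1. MODEL AND RESULTS

### 1.1. *The Game*

There are finitely many players. At each stage $n\ge0$ they simultaneously choose between a risky arm $R$ and a safe arm $S$. The safe arm pays zero. Given the state $\Theta\in\{\underline\theta,\overline\theta\}$, the payoffs of the risky arm are i.i.d. across players and stages with mean $\Theta$, where $\underline\theta<0<\overline\theta$. The high state has prior probability $p_0\in(0,1)$, and the discount factor is $\delta\in(0,1)$. After each stage a player observes all actions and her own payoff.

A player who chooses $S$ at stage $n$ must keep it through stage $n+d-1$, and is free again at stage $n+d$. Here $d\in\{1,2,\dots,\infty\}$. The game of RSV has $d=\infty$. We call the game *reversible* if $d=1$.

The two payoff distributions are mutually absolutely continuous. We write $L$ for the likelihood ratio of one payoff, high state over low state. RSV impose the following condition.

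ASSUMPTION A: The law of $L$ has a density.

#### 1.1.1. *Strategies*

A *public history* $h$ lists past actions. A strategy of player $i$ maps $h$ and her past payoffs to a mixed action. Let $\ell^i$ be the product of the likelihood ratios of these payoffs. Her *private belief* $p^i$ is given by $p^i/(1-p^i)=\ell^ip_0/(1-p_0)$.

DEFINITION 1: In a given strategy profile, player $i$ uses a *cutoff strategy* if there are numbers $\pi^i(h)\in[0,1]$ such that, almost surely, whenever she is free she plays $R$ if $p^i>\pi^i(h)$ and $S$ if $p^i<\pi^i(h)$.

Under Assumption A, ties have probability zero once the player has used the risky arm. Before that, she has no private information.

The *pool* $\mu^j_h$ of player $j$ is the law of $\ell^j$ given $h$ and the low state. Its mean $\lambda^j_h$ is the likelihood ratio of $j$'s actions along $h$. The law of $\ell^j$ given $h$ and the high state has density $\ell/\lambda^j_h$ with respect to $\mu^j_h$. The pools thus determine all relevant beliefs.

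DEFINITION 2: A *perfect Bayesian equilibrium* (PBE) consists of strategies that depend only on $(h,\ell^i)$, and of pools at all histories, with the following two properties.

(i) The initial pools are concentrated on $1$. After each stage, a player's pool is conditioned on her action if that action had positive probability, and is otherwise replaced by some law on the feasible values of her likelihood ratio. If the action was $R$, the likelihood ratio is then multiplied by an independent low-state draw of $L$.

(ii) Each player's continuation strategy is optimal at every $(h,\ell^i)$, given the beliefs determined by the pools.

Every PBE is a Nash equilibrium.

### 1.2. *Main Results*

The first theorem extends Theorem 4 of RSV. It does not require Assumption A.

THEOREM 3—Structure: *If $\delta+\delta^d\le1$, every best reply is a cutoff strategy. In particular, if $\delta\le1/2$, all Nash equilibria of the reversible game are in cutoff strategies.*

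Call a game *regular* if it is reversible, has two players, satisfies Assumption A, and has bounded payoffs, and if $L$ is increasing in the payoff and bounded away from $0$ and $\infty$.

THEOREM 4—Sharpness: *For every $\delta\in(1/2,1)$, there is a regular game with a PBE that is not in cutoff strategies.*

Thus the statement "all equilibria of every reversible game are in cutoff strategies" is true if and only if $\delta\le1/2$, for Nash equilibrium and for PBE alike.

Informally, experiments in this game occasionally bring bad news. Over a range of beliefs, experimenting is worthwhile together but not alone. At one history, player 1 chooses between a last pull, after which both players typically stop, and a pause, after which both typically resume. The pause leads to more pulls, so it is the optimist who prefers it.

That equilibrium relies on coordination, and one may hope that some other equilibrium is always in cutoff strategies. Let $\delta_*\approx0.5698$ be the root of $\delta^3=(1-\delta)^2$ in $(0,1)$.

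THEOREM 5—Nonexistence: *For every $\delta\in(\delta_*,1)$, there is a regular game that has a PBE, but has no Nash equilibrium in cutoff strategies.*

*More precisely, there are a public history $h^*$ and intervals $I_1<I_2<I_3<I_4$ such that, in every Nash equilibrium, player 1 reaches $h^*$ with her private belief in each $I_r$ with positive probability. At $h^*$ she almost surely plays $S$ on $I_1\cup I_3$ and $R$ on $I_2\cup I_4$.*

Here a pause works as a question put to the opponent. An immediate pause is mildly bad news, and the opponent reacts only if her own information is poor. A pause after one more pull is much worse news, and the opponent stops unless her information is excellent. The optimist wants the first question answered, and pauses now. A slightly less optimistic player wants the second one answered, and so pulls first.

## 2. COMMENTS AND EXTENSIONS

### 2.1. *Monotonicity for Patient Players*

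A weaker monotonicity holds for every $\delta$. In the notation of Section A.1, suppose that plans with discounted numbers of pulls $(a,b)$ and $(a',b')$ are optimal at the same history for indices $x<x'$. Then $x(a'-a)\le b'-b\le x'(a'-a)$, so $a'\ge a$ and $b'\ge b$. A more optimistic player thus experiments at least as much in each state, in expected discounted terms. Only the timing can be reversed.

### 2.2. *Beliefs off the Path*

In the equilibrium of Theorem 4, certain unexpected returns to the risky arm are attributed to the most pessimistic type. Definition 2 allows this. We do not claim that the equilibrium survives refinements such as that of Renault, Solan, and Vieille (2025). The conclusion of Theorem 5 covers all Nash equilibria, and hence every refinement.

### 2.3. *Remaining Questions*

We have not determined whether *some* equilibrium in cutoff strategies always exists when $1/2<\delta\le\delta_*$, or whether the condition of Theorem 3 is sharp for $1<d<\infty$. Our examples use rare payoffs of very different informativeness. They do not settle the question for particular families, such as Gaussian payoffs.

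## APPENDIX

Section A collects the tools, and Sections B, C, and D prove the three theorems. Throughout,
$$M:=\frac1{1-\delta},\qquad D:=\delta M=M-1 .$$
In a pair of actions, player 1's action comes first.

### A: PRELIMINARIES

#### A.1. *The Index*

Fix the strategies of the opponents of player $i$, and a history $h$ at which she is free and which they can generate. Let $w^j_\theta(h)$ be the probability in state $\theta$ that $j$ plays her part of $h$ when the others play theirs. Then $\lambda^j_h=w^j_{\overline\theta}(h)/w^j_{\underline\theta}(h)$.

Given $\Theta$ and $h$, the private histories of the players are independent. Player $i$'s posterior belief $q$ therefore satisfies
$$x:=\frac{q\,\overline\theta}{(1-q)|\underline\theta|}=x_0\,\ell^i\prod_{j\ne i}\lambda^j_h,\qquad\text{where } x_0:=\frac{p_0\overline\theta}{(1-p_0)|\underline\theta|}.$$
We call $x$ her *index*. It is increasing in her private belief.

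A *plan* is a continuation strategy from $h$ that does not use past payoffs. Let $a$ and $b$ be its expected discounted numbers of pulls of $R$ in the high and the low state. By conditional independence, they do not depend on the player's past payoffs. The plan yields $(1-q)|\underline\theta|(xa-b)$. For $u\in\{R,S\}$ and $x\ge0$, set
$$Q_u(x):=\sup\{xa-b:\text{ the plan starts with }u\}.$$
These functions are convex. An action is *optimal* if it maximizes $Q_u(x)$.

LEMMA 6: (i) *A best reply almost surely selects optimal actions.* (ii) *If $x>M$, only $R$ is optimal. If $x<1/M$, only $S$ is optimal.*

PROOF: For fixed past payoffs, any continuation strategy is a plan. Suppose that, with positive probability, the action chosen at $h$ falls short of the maximum by more than some $c>0$. On that event, switching to a plan within $c/2$ of the maximum is profitable. The switch can be made measurably, since countably many pairs $(a,b)$ are dense among all such pairs. This proves (i).

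Part (ii) follows from $M(x-1)\le Q_R(x)\le Mx-1$ and $0\le Q_S(x)\le Dx$. *Q.E.D.*

#### A.2. *Payoff Distributions*

Both examples are specified by finitely many *classes* $c$ and a small $\varepsilon>0$. Class $c$ has probability $\overline w_c>0$ in the high state and $\underline w_c>0$ in the low state. Put $L_c:=\overline w_c/\underline w_c$.

Independently of the class, draw $U\in[1-\varepsilon,1+\varepsilon]$, uniformly in the low state and with density $u/(2\varepsilon)$ in the high state. The payoff is $X:=\ln(L_cU)$.

The likelihood ratio of $X$ is $e^X$, and Jensen's inequality gives $\underline\theta<0<\overline\theta$. The two-player reversible game is therefore regular. Any $x_0>0$ can be obtained through the choice of $p_0$. In our examples, different classes give disjoint intervals of payoffs. The *type* of a player is the sequence of classes that she has drawn.

We compute limits of $Q_R$ and $Q_S$ as $\varepsilon\to0$ as follows. The next $T$ stages determine $a$ and $b$ up to $\delta^TM$. Over these stages, changing the law of the payoffs or of the opponent's behavior by $o(1)$ in total variation, in each state, changes $a$ and $b$ by $o(1)$, uniformly over plans. For bounded indices, we may therefore discard in each state any event of vanishing probability. We may also treat the variables $U$ as uninformative randomization devices.

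#### A.3. *A Fixed-Point Lemma*

Consider a regular game. Let $K^i_h\subset(0,\infty)$ be the compact set of feasible values of $\ell^i$ at $h$. A *prescription* assigns, for each $i$ and $h$, the actions $R$ and $S$ to two disjoint subsets of $K^i_h$. These subsets are open and closed in $K^i_h$, and may be empty.

In the spirit of Milgrom and Weber (1985), we work with families $\rho=(\rho^i_h)$ of probability measures on $K^i_h\times\{R,S\}$. The first marginal of $\rho^i_h$ is the pool $\mu^i_h$. We define $Q_R$ and $Q_S$ by letting the opponent $j$ play $u$ at $h$ with probability $\rho^j_h(K^j_h,u)$ in the low state, and $\int\ell\,\rho^j_h(d\ell,u)/\lambda^j_h$ in the high state.

For $\eta>0$, call $\rho$ an *$\eta$-solution* if the following hold.

(a) The initial pools are concentrated on $1$. After $i$ plays $u$ at $h$, her pool is obtained by normalizing
$$\rho^i_h(\cdot,u)+\big(\eta-\rho^i_h(K^i_h,u)\big)^+\,\mathrm{Dirac}(\min K^i_h), \tag{1}$$
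and then, if $u=R$, multiplying by an independent low-state draw of $L$.

(b) Each $\rho^i_h$ is concentrated on *allowed* pairs $(\ell,u)$. This means that $u$ is the action prescribed to $\ell$ if there is one, and is optimal for the index $x_0\ell\lambda^j_h$ otherwise.

Rule (1) is Bayes' rule for actions of probability at least $\eta$. It attributes actions of probability zero to the lowest likelihood ratio.

LEMMA 7: *For every prescription and every $\eta>0$, an $\eta$-solution exists. Suppose that, for all small $\eta$, there is an $\eta$-solution in which every prescribed action is optimal. Then some PBE obeys the prescription. In particular, every regular game has a PBE.*

PROOF: With the product of the weak topologies, the families $\rho$ form a compact, convex, metrizable subset of a locally convex space. The means $\lambda^j_h$, the action probabilities, and the updates in (a) are continuous in $\rho$. By discounting, $Q_R$ and $Q_S$ are jointly continuous in $(\rho,x)$. Hence the set of allowed pairs has a closed graph in $\rho$.

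Map $\rho$ to the set of all $\rho'$ whose pools are the updates (a) of $\rho$, and which are concentrated on the pairs allowed under $\rho$. This correspondence has nonempty convex values and a closed graph. By Glicksberg (1952), it has a fixed point, which is an $\eta$-solution.

For the second claim, let $\eta\to0$ along a sequence for which the solutions and all the normalized measures (1) converge. The limit obeys the prescription and is concentrated on optimal actions. It satisfies Definition 2(i), because (1) tends to Bayes' rule whenever the action has positive probability in the limit.

Disintegrate each limit measure $\rho^i_h$ into a pool and a mixed action depending on $\ell$. Modify the latter on a null set, so that it is optimal and obeys the prescription at every $\ell$. By Bayes' rule, these strategies generate, from any history, the action probabilities used to define $Q_R$ and $Q_S$. In a discounted problem with bounded payoffs, always choosing an optimal action is an optimal strategy. We thus have a PBE.

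The last claim is the case of the empty prescription. *Q.E.D.*

### B: PROOF OF THEOREM 3

A plan that starts with $R$ has $a\ge1$. A plan that starts with $S$ has $a\le\delta^dM\le1$. So all slopes of $Q_R$ are at least $1$, all slopes of $Q_S$ are at most $1$, and $Q_R-Q_S$ is nondecreasing.

Suppose that this difference vanishes at two points $x<x'$. Then $Q_R=Q_S$ on $[x,x']$, with slope $1$. Since $Q_R$ is convex with slopes at least $1$, its slope is $1$ on all of $[0,x']$. Also $Q_R(0)=-1$, because the player can pull once and then stop. Hence
$$Q_R(z)=Q_S(z)=z-1\qquad\text{for all }z\in[x,x'].$$
Now $Q_S(z)\ge0$ gives $z\ge1$, and $Q_R(z)\ge M(z-1)$ gives $z\le1$. This is impossible on a nondegenerate interval.

So $Q_R-Q_S$ is nondecreasing and has at most one zero. The index is increasing in the private belief, and the theorem follows from Lemma 6(i). *Q.E.D.*

### C: PROOF OF THEOREM 4

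Fix $\delta>1/2$, so that $D>1$. We prescribe nonmonotone behavior, check that it is optimal in every $\eta$-solution with $\eta$ small, and apply Lemma 7.

STEP 1: *Parameters.* For $s\in(0,1)$, put
$$A_1:=\frac1{1-\delta s},\qquad A_2:=\frac1{1-\delta s^2},\qquad W(x):=\max\{0,Mx-A_1\}.$$
For $s$ near $1$ we have $\delta s(1+s)>1$. This implies $A_2<sA_1$ and $\delta A_2>1$.

We choose such an $s$, and numbers $x_1<x^*<x_2$ and $\gamma$, so that
$$A_2<Mx_1<Mx_2<sA_1, \tag{2}$$
$$(1+\gamma)x^*=1+\delta(Mx^*-A_2), \tag{3}$$
$$s(1+\gamma)x-1+\delta sD\gamma x>\delta W\big(s(1+\gamma)x\big)\quad\text{for }x\in\{x_1,x_2\}. \tag{4}$$

To see that this is possible, define $\gamma$ by (3), and first evaluate (4) at $x=x^*=A_2/M$. There $(1+\gamma)x=1$ and $\gamma x=\delta(1-s^2)A_2$. After division by $1-s$, the two sides of (4) are
$$\delta^2s(1+s)DA_2-1\qquad\text{and}\qquad D\big(\delta(1+s)-1\big)A_1 .$$
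As $s\to1$, their difference tends to $(2\delta-1)D^2+D-1>0$. Fix $s$ near $1$, and then take $x_1<x^*<x_2$ slightly above $A_2/M$. Since $x^*<1$, we have $\gamma>0$.

STEP 2: *The game and the prescription.* Let $k$ be a large integer, $\varepsilon=1/k$, and $x_0=e^{k^3}$. The classes are as follows.

| Class | $\overline w_c$ | $\underline w_c$ |
|---|---|---|
| $F$ | $e^{-k}$ | $1-s$ |
| $B_1$ | $k^{-2}e^{-k^4-k}$ | $(1-s)k^{-2}$ |
| $B_2$ | $k^{-2}e^{-k^4}$ | $sk^{-2}$ |
| $B_3$ | $\gamma k^{-2}e^{-k^4}$ | $k^{-2}e^{-k^2}$ |
| $G_1$ | $k^{-3}$ | $k^{-3}e^{k^3-k^4}/(s^2x_1)$ |
| $G_2$ | $k^{-2}$ | $k^{-2}e^{k^3-k^4}/(s^2x_2)$ |

A last class $O$ takes the remaining probability, so $\overline w_O\to1$ and $\underline w_O\to s$. We call the $B$ and $G$ classes *rare*. Their total probability is $O(k^{-2})$ in each state. We distinguish three kinds of types.

- A type of player 1 is *normal* (more precisely, $G_r$-normal) if one entry is $G_r$ and all others are $O$. A type of player 2 is *normal* if one entry is $B_2$ and all others are $O$.
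- A type is *ordinary* if it is obtained from a normal type by replacing any number of entries $O$ by $F$, and possibly $B_2$ by $B_1$.
- A type is *marked* if it has a rare entry and is not normal. Every extension of a marked type is marked.

For a pair of types of bounded length,
$$\ln(x_0\ell^1\ell^2)=(g-v)k^4+(1-g)k^3+v_3k^2-fk+O(1). \tag{5}$$
Here $g$ counts the $G$ entries of both types, $v$ the $B$ entries, $v_3$ the entries $B_3$, and $f$ the entries $F$ or $B_1$.

If one of the two types is normal, the four coefficients all vanish only when the other is normal too. For large $k$, a non-normal type is therefore either *high*, meaning that (5) is at least $k^2/2$ against a normal opponent, or *low*, meaning that it is at most $-k/2$.

Define the histories
$$h_2=(RR,RS),\quad h_3=(h_2,RS),\quad c_t=(h_3,SS,(RR)^t),\quad e_t=(h_3,RS,(SS)^t)$$
for $t\ge0$. Fix $T$ with $x_1s^{-2T}>M$. The prescription concerns normal types only.

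- At $h_2$, player 1 plays $R$.
- At $h_3$, player 1 plays $R$ if $G_1$-normal and $S$ if $G_2$-normal. Player 2 plays $S$.
- At $c_t$ for $t\le T$, both play $R$.
- At every $e_t$, both play $S$.

These histories involve a bounded number of pulls. By (5) and $x_1<x_2$, the corresponding sets of likelihood ratios are open and closed, and disjoint, for large $k$.

Consider any $\eta$-solution with $\eta\le(\min_c\underline w_c)^k$. All limits below are as $k\to\infty$, over a fixed number of stages, and are uniform over such solutions. As long as a player's actions have depended only on her type and she has pulled at most $k$ times, each of her actions has probability either $0$ or at least $\eta$. Rule (1) then either is Bayes' rule or resets her type to $(B_1,\dots,B_1)$, which is low and marked.

STEP 3: *Pools along the prescribed histories.* Suppose that normal types have probability bounded away from zero, in both states, in the pool of one player. Her $\lambda$ is then within a bounded factor of the likelihood ratio of a normal type. Lemma 6(ii) gives:

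(★) *Against such a pool, high types play $R$ and low types play $S$.*

Call a pool *plain* if, in addition, ordinary types have probability tending to $1$ in both states.

At stage 0 both players play $R$. At stage 1 a player plays $S$ exactly when she has drawn a $B$ class. At $h_2$, player 2's classes $(B_1,B_2,B_3)$ thus have limit probabilities
$$(1-s,\;s,\;0)\ \text{ in the low state},\qquad \frac{(0,\;1,\;\gamma)}{1+\gamma}\ \text{ in the high state}.$$
Since $\lambda^1_{h_2}\to1$, all her types play $S$ at $h_2$. By (★), player 1 plays $R$ there exactly when she is normal or high.

Along $h_3$, $c_t$, and $e_t$, every high type has at least two rare entries, except for player 2's type $(B_3)$ at $h_3$. In each state, an additional rare entry costs a factor $O(k^{-2})$ in probability, while $G_1$ is rarer than $G_2$ only by a factor of order $1/k$. Types with two rare entries are therefore negligible in all these pools. Induction along the histories, using (★) and the prescription, gives the following limits.

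(F1) The index of a $G_r$-normal type is $s(1+\gamma)x_r$ at $h_2$ and $(1+\gamma)x_r$ at $h_3$. At $h_3$, player 1's pool is plain, and she plays $S$ with probability $1$ in both states. Player 2 plays $R$ at $h_3$ exactly when her class is $B_3$, and her normal type has index $x_2$.

(F2) At $c_t$, both pools are plain. Each player plays $R$ with probability $1$ in the high state and $s$ in the low state. Normal types have index $x_rs^{-2t}$, with $r=2$ for player 2. For $t>T$, they play $R$ by Lemma 6(ii).

(F3) At $e_t$, both pools are plain, and each player plays $S$ with probability $1$ in both states. Normal types have index $x_r/s$, with $r=1$ for player 2.

In (F2), each stage multiplies the index by $s^{-2}$. One factor comes from the player's own entry $O$, and the other from the opponent's action $R$. In (F3), the pools are exactly the same for all $t\ge1$, so the estimates at $e_t$ are uniform in $t$.

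STEP 4: *Deviations end social learning.*

LEMMA 8: *In each of the following cases, the later actions of the opponent are uninformative in the limit, whatever the player does next.*

(i) *Player 2 plays $R$ at $h_3$ while the opponent plays $S$.*

(ii) *A player plays $S$ at $c_t$ while the opponent plays $R$.*

(iii) *A player plays $R$ at $e_t$ while the opponent plays $S$. Here the convergence is uniform in $t$.*

(iv) *Player 1 plays $S$ at $h_2$.*

PROOF: Call the player $j$ and the opponent $i$. In cases (i)–(iii), no normal type in $j$'s pool takes the action in question, and all her other types are marked. By (★) and (1), the next history has the following two properties.

- Player $i$'s pool is plain.
- Player $j$'s pool, before any new draw, consists only of high marked types or only of low marked types.

We show that these properties persist. A new draw does not change $\lambda^j$, which is therefore an average over high types only or over low types only. The likelihood ratio of an ordinary type of $i$ lies between $e^{-O(k)}$ and $O(1)$ times that of a normal type. So either all ordinary types of $i$ have index above $M$, or all have index below $1/M$. They all take the same action. This action has probability tending to $1$ in both states, and it leaves $i$'s pool plain.

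Meanwhile, all types of $j$ are marked. By (★), the high ones play $R$ and the low ones play $S$. An action taken by none of them resets her type to a low marked one. Both properties thus hold at the next stage, whichever action $j$ takes. The estimates depend only on the initial pools, which gives the uniformity in (iii).

In case (iv), player 1's pool consists of low types and $\lambda^1\to1$. All types of player 2 play $S$, so her pool does not change. By (★), all types in player 1's pool play $S$. If player 1 nevertheless plays $R$, her type is reset to $(B_1,\dots,B_1)$, with at least two entries. Every extension of this type by one entry is low, and now $\lambda^1\le1$. The argument repeats, and player 2 keeps playing $S$. *Q.E.D.*

STEP 5: *The prescribed actions are optimal.* In the limit, a pull in the low state reveals that state with probability $1-s$. Any other pull divides the index by $s$. A player who learns nothing from her opponent has value $W(z)$ at index $z$. Indeed, $W$ solves her Bellman equation, in which $S$ yields $\delta W(z)$ and $R$ yields
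$$z-1+\delta sW(z/s)=\max\{z-1,\;Mz-A_1\}. \tag{6}$$
Since $A_1<M$, (6) is negative when $Mz<A_1$. Below, $x\in\{x_1,x_2\}$, and all values are limits.

*At $e_t$.* By (F3) and Lemma 8, $R$ yields (6) at $z=x/s$. This is negative by (2). So $S$ is strictly optimal, and the value is $0$.

*At $c_t$.* The index $z$ satisfies $Mz>A_2$. If the opponent plays $S$, the state is low and the continuation value is $0$. By (F2) and Lemma 8, the value satisfies
$$V(z)=\max\big\{z-1+\delta s^2V(z/s^2),\ \delta sW(z/s)\big\},$$
where the first term corresponds to $R$. The right side is a contraction for the norm $\sup|V(z)|/z$ on $\{z:Mz>A_2\}$. Its fixed point is $V(z)=Mz-A_2$: this function reproduces itself in the first term, and by (2),
$$\delta sW(z/s)=\delta(Mz-sA_1)^+<Mz-A_2 .$$
So $R$ is strictly optimal.

*Player 2 at $h_3$.* The action $S$ yields $\delta(Mx_2-A_2)>0$. By Lemma 8, $R$ yields (6) at $z=x_2$, which is negative.

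*Player 1 at $h_3$.* If player 2 plays $R$, the state is high. This event contributes $D\gamma x$ under either action. Otherwise play moves to $e_0$ or to $c_0$. Hence
$$Q_R=(1+\gamma)x-1+D\gamma x,\qquad Q_S=D\gamma x+\delta(Mx-A_2).$$
By (3),
$$Q_S-Q_R=(\delta A_2-1)\Big(\frac{x}{x^*}-1\Big).$$
Since $\delta A_2>1$, the action $R$ is strictly optimal at $x_1$ and the action $S$ at $x_2$.

*Player 1 at $h_2$.* Her value at $h_3$ is at least $D\gamma x$, so $R$ yields at least the left side of (4). By Lemma 8, $S$ yields the right side. So $R$ is strictly optimal.

STEP 6: *Conclusion.* Step 5 involves finitely many strict inequalities, together with those at the histories $e_t$, which hold uniformly in $t$. For a fixed large $k$, every prescribed action is therefore optimal in every $\eta$-solution with $\eta$ small. Lemma 7 yields a PBE that obeys the prescription.

In this PBE, the actions leading to $h_3$ are prescribed or are forced by Lemma 6(ii). So player 1 reaches $h_3$ with positive probability both as a $G_1$-normal type and as a $G_2$-normal type. The former has the lower private belief and plays $R$. The latter plays $S$. *Q.E.D.*

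### D: PROOF OF THEOREM 5

Fix $\delta>\delta_*$, so that $\delta^3M>1-\delta$. The classes and parameters of this section are unrelated to those of Section C.

STEP 1: *Parameters.* For $\beta,\gamma>0$, put
$$y(\xi):=(1+\gamma)\xi-(1+\beta),\qquad \Delta(\xi):=\delta^2M\beta-y(\xi).$$
We choose $\beta$, $\gamma$, and $0<\xi_1<\xi_2<1<\xi_3$ so that $(1+\gamma)\xi_1<1/M$ and
$$y(\xi_2)>D(1-\xi_2), \tag{7}$$
$$\delta^3M(1-\xi_2)>(1-\delta)\Delta(\xi_2), \tag{8}$$
$$(1-\delta)\Delta(\xi_3)>\delta^2M(\xi_3-1). \tag{9}$$

First take $\gamma>0$ with $\delta^3M>(1-\delta)(1+\gamma)$. For $\beta=\gamma/(1+\delta^2M)$, we have $y(1)>0$ and $\Delta(\xi)=(1+\gamma)(1-\xi)$. So (7) and (8) hold for some $\xi_2$ just below $1$. Now raise $\beta$ slightly. This preserves (7) and (8), and makes $\Delta(1)>0$. Then (9) holds for $\xi_3$ just above $1$. Finally take $\xi_1$ small.

STEP 2: *The game and the history $h^*$.* Let $x_0=1/\varepsilon$, and use the following classes, with $\overline w_c=L_c\underline w_c$.

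| Class | $B_1$ | $B_2$ | $B_3$ | $B_4$ | $G_1$ | $G_2$ | $G_3$ |
|---|---|---|---|---|---|---|---|
| $\underline w_c$ | $\varepsilon^3$ | $\varepsilon^3$ | $\varepsilon^2$ | $\varepsilon$ | $\beta\varepsilon^6$ | $\varepsilon^6$ | $\gamma\varepsilon^9$ |
| $L_c$ | $\xi_1\varepsilon^6$ | $\xi_2\varepsilon^6$ | $\xi_3\varepsilon^6$ | $\varepsilon^4$ | $\varepsilon^{-4}$ | $\varepsilon^{-5}$ | $\varepsilon^{-8}$ |

A last class $O$ takes the remaining probability, which is $1-O(\varepsilon)$ in both states. New payoffs are thus uninformative in the limit. The game has a PBE by Lemma 7.

Take any sequence $\varepsilon\to0$, with an arbitrary Nash equilibrium for each $\varepsilon$. Each statement below about a given stage holds almost surely for all small $\varepsilon$. We invoke optimality only at histories of positive probability.

By Lemma 6, both players play $R$ at stage 0. At stage 1, a player plays $S$ exactly when she has drawn a $B$ class. After $(RR,SR)$ we have $\lambda^1\sim\varepsilon^4$ and $\lambda^2\to1$, so player 1 plays $S$ again. Player 2 plays $S$ if she has no $G$ entry, and $R$ if she has one $G$ entry and one entry $O$. Hence
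$$h^*:=(RR,SR,SR)$$
has positive probability. Player 1 reaches it with each of the one-entry types $B_1,\dots,B_4$, whose private beliefs form intervals $I_1<\dots<I_4$.

Call a type of player 2 *main* if one of its first two entries is a $G$ class and all other entries are $O$. Any other type in her pool at $h^*$ has a $G$ entry and a further entry different from $O$. Main types therefore have probability tending to $1$ in both states. We refer to them by their $G$ class. The limit probabilities of $(G_1,G_2,G_3)$ are
$$\frac{(\beta,\,1,\,0)}{1+\beta}\ \text{ in the low state},\qquad\frac{(0,\,1,\,\gamma)}{1+\gamma}\ \text{ in the high state}.$$

At $h^*$, the index of $B_4$ is of order $\varepsilon^{-2}$. For $r\le3$, the index of $B_r$ tends to $\xi_r(1+\gamma)/(1+\beta)$. By Lemma 6, $B_4$ plays $R$ and $B_1$ plays $S$.

It remains to treat $B_3$ and $B_2$. We count dates $t=0,1,\dots$ from $h^*$, and multiply player 1's payoffs by $1+\beta$. For the type with parameter $\xi$, a pull then contributes, in the limit,
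$$-\beta\ \text{ on }G_1,\qquad \xi-1\ \text{ on }G_2,\qquad \gamma\xi\ \text{ on }G_3 . \tag{10}$$
An uninformed pull yields their sum $y(\xi)$. By (7), this sum is positive for $\xi_2$ and $\xi_3$.

STEP 3: *Player 2 reveals nothing until player 1 pauses.* We claim that each history $(h^*,(RR)^t)$ has positive probability, and that the type $(B_4,O,\dots,O)$ and all main types play $R$ there.

Suppose that these types have played $R$ since $h^*$. They then carry almost all the probability of the two pools in both states. So $\lambda^1\sim\varepsilon^4$, and $\lambda^2$ is of order $\varepsilon^{-5}$. The indices of these types are at least of order $\varepsilon^{-1}$, and they play $R$ again. The claim follows by induction.

STEP 4: *Type $B_3$ plays $S$ at $h^*$.* Since $B_1$ plays $S$ and $B_4$ does not, the history $(h^*,SR)$ has positive probability, and $\lambda^1$ is of order $\varepsilon^6$ there. By Lemma 6, $G_1$ then plays $S$ and $G_3$ plays $R$.

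Write $y=y(\xi_3)$ and $\Delta=\Delta(\xi_3)$, which is positive by (9). Type $B_3$ can play $S$ at date 0, play $R$ at date 1, and from then on repeat player 2's date-1 action. Pulls on $G_2$ contribute a nonnegative amount, because $\xi_3>1$. Whatever $G_2$ does, therefore,
$$\liminf Q_S\ \ge\ \delta y+\delta^2M\gamma\xi_3=My+\Delta-\delta^2M(\xi_3-1).$$

Now consider a plan that starts with $R$. In the limit, it is a mixture of plans that ignore player 1's new payoffs. Such a plan yields $My$ if it never pauses. If it first pauses at date $t\ge1$, then by Step 3 player 1 is uninformed through date $t+1$. By (10), she earns at most $y+\beta$ per stage afterwards. The plan thus yields at most
$$My-\delta^ty+\delta^{t+2}M\beta=My+\delta^t\Delta .$$
So $\limsup Q_R\le My+\delta\Delta$. By (9), $B_3$ plays $S$.

STEP 5: *The response to an immediate pause.* Let $f_t:=(h^*,SR,(RR)^{t-1})$ for $t\ge1$. We claim that $f_t$ has positive probability, and that the type $(B_3,O,\dots,O)$ and the main types $G_2$ and $G_3$ play $R$ there.

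Assume the claim at all earlier dates. Player 1's pool at $f_t$ then contains the whole type $(B_3,O,\dots,O)$, and no type that begins with $B_4$. So the former has probability tending to $1$ in both states.

The index of $G_3$ tends to infinity, and that of $G_2$ tends to $\xi_3>1$. Type $G_2$ has nothing left to learn in the limit: even observing player 1's payoffs would tell her nothing more. So $a-b\to0$ uniformly over her plans. This gives $Q_R\to M(\xi_3-1)$ and $Q_S\to D(\xi_3-1)$, and she plays $R$.

For player 1 at $f_1$, playing $R$ and then repeating player 2's date-1 action yields $y+D(y+\beta)$. Playing $S$ yields at most $D(y+\beta)$. At $f_t$ with $t\ge2$, only $G_2$ and $G_3$ remain. Always playing $R$ then yields $M(y+\beta)$, while $S$ again yields at most $D(y+\beta)$. In both cases she plays $R$, which completes the induction.

STEP 6: *The response to a delayed pause.* Consider the history $(h^*,RR,SR)$. Only $B_4$, and possibly $B_2$, play $R$ at $h^*$. By Lemma 6, a type that begins with $B_4$ plays $S$ at date 1 exactly when its second entry is a $B$ class. The history therefore has positive probability, and
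$$w^1_{\underline\theta}\sim\varepsilon^2,\qquad \varepsilon^{10}\le w^1_{\overline\theta}=O(\varepsilon^9),$$
whatever $B_2$ does.

So $\lambda^1$ lies between constant multiples of $\varepsilon^8$ and $\varepsilon^7$. The index of $G_3$ tends to infinity, and those of $G_1$ and $G_2$ tend to zero. Among main types, exactly $G_3$ plays $R$ at this history.

STEP 7: *Type $B_2$ plays $R$ at $h^*$.* Now write $y=y(\xi_2)$, $\Delta=\Delta(\xi_2)$, and $m=1-\xi_2>0$. By (10), the full-information payoff per stage is $\gamma\xi_2=y+\beta+m$.

Type $B_2$ can play $R,S,R$ at dates $0,1,2$, and then repeat player 2's date-2 action forever. By Steps 3 and 6,
$$\liminf Q_R\ \ge\ y+\delta^2y+\delta^3M\gamma\xi_2=My+\delta\Delta+\delta^3Mm .$$

Among plans that start with $S$, take as a reference the one that plays $R$ at date 1 and then repeats player 2's date-1 action. By Steps 4 and 5, it yields
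$$\delta y+\delta^2M(y+\beta)=My+\Delta .$$

No plan that starts with $S$ does better in the limit. It again suffices to consider pure plans that ignore new payoffs. Pulling after player 2 has played $S$ at date 1 only loses. By Step 5, any other departure from the reference plan begins with a pause at some $f_t$. This loses at least $y$ at date $t$. It gains at most $m$ at each later date, even if it brings full information. The net gain is at most $\delta^t(Dm-y)$, which is negative by (7).

Thus $\limsup Q_S\le My+\Delta$. By (8), $B_2$ plays $R$.

The sequence of equilibria was arbitrary. Hence, for all sufficiently small $\varepsilon$, in every Nash equilibrium the types $B_1,B_2,B_3,B_4$ play $S,R,S,R$ at $h^*$. *Q.E.D.*

## REFERENCES

AKBARZADEH, N., AND A. MAHAJAN (2022): "Conditions for Indexability of Restless Bandits and an $O(K^3)$ Algorithm to Compute Whittle Index," *Advances in Applied Probability*, 54, 1164–1192.

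GLICKSBERG, I. L. (1952): "A Further Generalization of the Kakutani Fixed Point Theorem, with Application to Nash Equilibrium Points," *Proceedings of the American Mathematical Society*, 3, 170–174.

HEIDHUES, P., S. RADY, AND P. STRACK (2015): "Strategic Experimentation with Private Payoffs," *Journal of Economic Theory*, 159, 531–551.

KELLER, G., S. RADY, AND M. CRIPPS (2005): "Strategic Experimentation with Exponential Bandits," *Econometrica*, 73, 39–68.

MIGROW, D. (2022): "Strategic Observational Learning," arXiv:2212.09889.

MILGROM, P. R., AND R. J. WEBER (1985): "Distributional Strategies for Games with Incomplete Information," *Mathematics of Operations Research*, 10, 619–632.

MURTO, P., AND J. VÄLIMÄKI (2011): "Learning and Information Aggregation in an Exit Game," *Review of Economic Studies*, 78, 1426–1461.

NARAYANAN, A. (2022): "Social Learning via Actions in Bandit Environments," arXiv:2205.06107.

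RENAULT, J., E. SOLAN, AND N. VIEILLE (2025): "Strategic Experimentation with Private Payoffs," arXiv:2512.06180.

ROSENBERG, D., E. SOLAN, AND N. VIEILLE (2007): "Social Learning in One-Arm Bandit Problems," *Econometrica*, 75, 1591–1611.
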